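\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\mean}[1]{\overline{#1}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cV}{\mathcal V}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand*\diff{\mathop{}\!\mathrm{d}}

\title{On the gain of entrainment in the ribosome flow model with weak noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The ribosome flow model (RFM) describes one-way transport along a chain of $n$ sites. It was recently proved that periodic transition rates never yield a larger average production rate than constant rates with the same averages, that is, there is no gain of entrainment (GOE). We show that whether this survives weak noise depends on the source of the noise. For intrinsic noise, we consider the Markov chain in which every site holds up to $N$ particles. For any $n$ and any average rates there is a threshold $N_0$ such that for $N\ge N_0$ there is no GOE, whatever the period, waveform and amplitude of the rates. This holds exactly at finite $N$, and the loss in production is comparable to an explicit quadratic functional of the normalized rates. The result also covers a class of nonlinear kinetics. Additive It\^o noise of intensity $\sigma$, cut off near the boundary of the state space, has the opposite effect. For any $n\ge2$, any average rates and all sufficiently small $\sigma>0$, the RFM does admit a GOE, and the largest gain over modulations of relative amplitude at most $\rho\le1/2$ is of exact order $\rho^2\sigma^4$. The two cases are separated by a reciprocity relation that intrinsic noise preserves and additive noise breaks.
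\end{abstract}

\section{Introduction}

During translation, ribosomes move along the mRNA in one direction and cannot overtake each other. The standard stochastic description of this traffic is the totally asymmetric simple exclusion process (TASEP)~\cite{blythe}. The ribosome flow model (RFM)~\cite{reuveni} replaces the random occupancies of TASEP by deterministic densities. This gives $n$ nonlinear ODEs, in which the transition rates may be viewed as controls.

In the cell these rates can vary periodically, for example with the cell cycle. Ref.~\cite{mst} showed that the RFM then \emph{entrains}: all its solutions approach a single periodic solution. One may therefore compare the average production rate under periodic rates with the production rate under constant rates that have the same averages. If the former is larger then there is a \emph{gain of entrainment} (GOE).

Ofir, Kriecherbauer, Gr\"une and Margaliot~\cite{ofir} excluded a GOE for several families of rates in the $n$-dimensional RFM, and conjectured that it never occurs. Ref.~\cite{katz} showed that the gain vanishes to first order in the amplitude of the modulation, for a class of systems that includes the RFM and master equations. Massas and Margaliot~\cite{massas} then proved the conjecture by means of a dissipation identity. Zhou~\cite{zhou} extended this identity to nonlinear steric hindrance, and found that a GOE can appear when a convexity condition fails.

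The global results in this list concern deterministic models. For stochastic models, entrainment and synchronization under time-varying rates were studied in~\cite{master,random}, and TASEP with a periodically driven boundary in~\cite{popkov}. Ref.~\cite{ofir} asked whether the absence of a GOE persists under noise. It noted that the problem had not been given a precise formulation, and suggested that a gain due to weak additive noise, if there is one, should be small.

Here we answer this question for two standard kinds of weak noise, for every fixed dimension $n$ and every fixed vector of average rates.
\begin{itemize}
\item \emph{Intrinsic noise.} Let every site hold up to $N$ particles that hop at random. This is TASEP for $N=1$, and it tends to the RFM as $N\to\infty$. We prove that beyond a finite threshold in $N$ no periodic rates yield a GOE (Theorem~\ref{thm:int}). The threshold does not depend on the period, the waveform or the amplitude. The same threshold serves for aperiodic rates and for rates driven by an independent random environment (Corollary~\ref{cor:aper}).
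\item \emph{Additive noise.} Add white noise of intensity $\sigma$ to the RFM, with a cutoff that keeps the densities in $[0,1]$. For $n\ge2$ and all small $\sigma>0$ there is a GOE. Over modulations of relative amplitude at most $\rho\le1/2$, the best gain is of order $\rho^2\sigma^4$ (Theorem~\ref{thm:add}).
\end{itemize}

Neither statement follows from the convergence of the noisy models to the RFM~\cite{kurtz,gast}. For a modulation of frequency $\omega$ the deterministic loss is only of order $\omega^{-2}$, whereas noise of variance $h$ can contribute a term of order $h\omega^{-1}$, of either sign. However small $h$ is, such a term dominates at high frequencies. We show that its coefficient is an antisymmetric matrix, that this matrix is \emph{exactly} zero for intrinsic noise, and that it is nonzero for weak additive noise. We then express the rest of the gain as a quadratic form in the low-pass filtered rates, and estimate this form uniformly over the controls.

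Several ingredients come from earlier work. Poisson equations are a classical tool for perturbing Markov chains~\cite{schweitzer}, and comparing generators is a standard way to obtain $1/N$ estimates in mean-field limits (see, e.g.,~\cite{gast}). Our quadratic form may be viewed as a finite-amplitude version of the second variation in periodic control~\cite{bittanti}. The antisymmetric term is of the geometric type known from stochastic pumps~\cite{sinitsyn}, where the topology of the network is also known to restrict pumping~\cite{chernyak}. Our derivative bounds are an analytic form of the second-class particle coupling~\cite{liggett}. For the deterministic loss we start from the identity of~\cite{massas,zhou}, and combine it with the integration of moments along the periodic solution, as in~\cite{ofir}.

Section~\ref{sec:prelim} describes the models and defines the GOE in the presence of noise. Section~\ref{sec:main} states and proves the results, and Section~\ref{sec:disc} discusses their scope.

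\section{Preliminaries}\label{sec:prelim}

\subsection{The Ribosome Flow Model and Two Noisy Versions}

Let $Q:=[0,1]^n$, and set $x_0:=1$ and $x_{n+1}:=0$. The RFM is
\begin{equation}\label{eq:det}
\dot x_i=u_{i-1}(t)F_{i-1}(x)-u_i(t)F_i(x),\qquad i=1,\dots,n,
\end{equation}
with $F_j(x)=x_j(1-x_{j+1})$. Here $x_i$ is the density at site $i$, $u_j$ is the transition rate from site $j$ to site $j+1$, and $u_nF_n(x)$ is the production rate. We allow more general kinetics $F_0,\dots,F_n\in C^\infty(Q)$, and always assume the following.
\begin{enumerate}
\item[(A1)] $F_j$ depends only on $x_j$ and $x_{j+1}$. It is zero if $x_j=0$ or $x_{j+1}=1$, and positive otherwise.
\item[(A2)] $\partial_iF_i>0>\partial_iF_{i-1}$ on $(0,1)^n$, for $i=1,\dots,n$.
\end{enumerate}
Some statements also require a convexity condition.
\begin{enumerate}
\item[(A3)] On $(0,1)^n$, the Hessian of every $1/F_j$ with respect to the one or two variables on which it depends is positive definite.
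\end{enumerate}
The RFM satisfies (A1)--(A3). More generally, given (A1) and (A2), condition (A3) holds whenever every $F_j$ is a product of a concave function of $x_j$ and a concave function of $x_{j+1}$, both positive on $(0,1)$, since then $-\log F_j$ has a positive definite Hessian. An example is the saturating kinetics $x_j(1-x_{j+1})/(k_j+x_j)$ with $k_j>0$.

A bar denotes the average over a period. Throughout, we fix positive numbers $\mean u_0,\dots,\mean u_n$. We call $u=(u_0,\dots,u_n)$ \emph{admissible} if the $u_j$ are piecewise continuous, bounded away from zero, jointly $T$-periodic for some $T>0$, and have these averages. For the constant rates $u\equiv\mean u$, system~\eqref{eq:det} has a globally attracting equilibrium $e\in(0,1)^n$ (see~\cite{mst} for the RFM, and Proposition~\ref{prop:decay} below in general).

Let $b_1,\dots,b_n$ be the standard basis of $\R^n$, let $b_0=b_{n+1}:=0$, and put $\zeta_j:=b_{j+1}-b_j$. The model with \emph{intrinsic noise} is the Markov chain $X(t)$ on $Q_N:=\{0,\frac1N,\dots,1\}^n$ with transitions
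\begin{equation}\label{eq:int}
x\longrightarrow x+\zeta_j/N\quad\text{at rate}\quad Nu_j(t)F_j(x),\qquad j=0,\dots,n.
\end{equation}
Thus $NX_i$ is the number of particles at site $i$. For the RFM, this is stochastic mass-action kinetics for reactions between particles and vacancies.

The model with \emph{additive noise} is the It\^o equation
\begin{equation}\label{eq:add}
\diff X_i=\big(u_{i-1}F_{i-1}(X)-u_iF_i(X)\big)\diff t+\sigma\chi(X)\diff W_i,\qquad i=1,\dots,n.
\end{equation}
The $W_i$ are independent standard Brownian motions, and $\chi$ is a fixed smooth function with compact support in $(0,1)^n$ that equals one near $e$. The role of $\chi$ is to keep $X$ in $Q$.

\subsection{Gain of Entrainment in the Presence of Noise}

\begin{definition}
In each of the three models, let
\[
R_P:=\lim_{t\to\infty}\frac1t\int_0^tu_n(s)\,\E F_n(X(s))\diff s ,
\]
where $X=x$ for~\eqref{eq:det}. Let $R_C$ be the same quantity for $u\equiv\mean u$, \emph{in the same model with the same $N$ or $\sigma$}. The gain is $\Gamma(u):=R_P-R_C$, and the model admits a GOE for $u$ if $\Gamma(u)>0$.
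\end{definition}

We write $\Gamma^0$, $\Gamma_N$ and $\Gamma_\sigma$ for the gains in \eqref{eq:det}, \eqref{eq:int} and \eqref{eq:add}. The limit exists and does not depend on the initial condition in all the cases that we consider. For~\eqref{eq:int} this is entrainment in an irreducible finite Markov chain~\cite{master}. For the other two models it follows from Proposition~\ref{prop:decay}.

Multiplying all the rates by one function of time only changes the clock in \eqref{eq:det} and \eqref{eq:int}. We factor this out as follows. For an admissible $u$, let
\begin{equation}\label{eq:norm}
m(t):=\frac1{n+1}\sum_{j=0}^n\frac{u_j(t)}{\mean u_j},\qquad s(t):=\int_0^tm,\qquad v_j(s(t)):=\frac{u_j(t)}{\mean u_j\,m(t)} .
\end{equation}
Since $s(T)=T$, the \emph{normalized rates} $v_j$ are $T$-periodic in the new time, and
\begin{equation}\label{eq:simplex}
\mean v_j=1,\qquad v_0+\dots+v_n\equiv n+1 .
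\end{equation}
Let $w_j:=v_j-1$, let $z_j$ be the periodic solution of
\begin{equation}\label{eq:filter}
\dot z_j=-z_j+w_j ,
\end{equation}
and define
\[
D(u):=\sum_{j=0}^n\mean{z_j^2}=\sum_{j=0}^n\sum_{k\ne0}\frac{|\hat v_j(k)|^2}{1+(2\pi k/T)^2},
\]
where $\hat v_j(k)$ are the Fourier coefficients of $v_j$. Then $D(u)=0$ if and only if (iff) $u_j=m\,\mean u_j$ almost everywhere for all $j$. We call such a $u$ a \emph{common modulation}.

\section{Main Results}\label{sec:main}

\begin{theorem}[Intrinsic noise]\label{thm:int}
Fix $n\ge1$, the average rates $\mean u$, and kinetics satisfying (A1) and (A2).
\begin{enumerate}[(I)]
\item For every $\eta>0$ there exists $N_\eta$ such that for all $N\ge N_\eta$ and all admissible $u$,
\[
|\Gamma_N(u)-\Gamma^0(u)|\le\eta D(u).
\]
\item If (A3) also holds, as it does for the RFM, then there exist $N_0,c,C>0$ such that for all $N\ge N_0$ and all admissible $u$,
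\[
-CD(u)\le\Gamma_N(u)\le-cD(u).
\]
In particular, for $N\ge N_0$ there is no GOE, and $R_P=R_C$ iff $u$ is a common modulation. Furthermore, $\Gamma_N(u)/\Gamma^0(u)\to1$ as $N\to\infty$, uniformly over all other admissible $u$.
\end{enumerate}
\end{theorem}

Let $U_\rho$ be the set of admissible rates, of any period, with $|u_j(t)/\mean u_j-1|\le\rho$ for all $j$ and $t$.

\begin{theorem}[Additive noise]\label{thm:add}
Consider~\eqref{eq:add} with the RFM kinetics. Fix $n\ge2$, $\mean u$ and $\chi$. There exist $\sigma_0,c,C>0$ such that for all $\sigma\in(0,\sigma_0]$ and $\rho\in(0,1/2]$,
\[
c\rho^2\sigma^4\le\sup_{u\in U_\rho}\Gamma_\sigma(u)\le C\rho^2\sigma^4 .
\]
Moreover, for every $\omega\ge C\sigma^{-2}$ there is a GOE for the rates
\begin{equation}\label{eq:wave}
u_0=\mean u_0(1+\rho\cos\omega t),\qquad u_1=\mean u_1(1+\rho\sin\omega t),\qquad u_j\equiv\mean u_j\quad(j\ge2).
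\end{equation}
\end{theorem}

Thus, under weak intrinsic noise constant rates remain globally optimal, and the RFM predicts the cost of any modulation with a small \emph{relative} error. Under weak additive noise constant rates are not even locally optimal. They are beaten by an arbitrarily small, fast modulation in which the first elongation rate lags the initiation rate by a quarter of a period.

\begin{remark}
Theorem~\ref{thm:int} concerns rates that do not depend on the state. With feedback there is a gain for every $N$. Indeed, start from constant rates and switch $u_j$ off whenever $F_j(X)=0$. This leaves the process unchanged and lowers every average rate, so all the rates can then be multiplied by a common factor larger than one. Hence the theorem cannot be proved by a dissipation inequality that holds state by state.
\end{remark}

We now turn to the proofs, treating the three models together. Let $G_j:=\mean u_jF_j$, $\partial_0=\partial_{n+1}:=0$, and $I:=\{0,\dots,n,*\}$. Each model has a generator of the form
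\[
L(t)=\sum_{j\in I}v_j(t)L_j ,
\]
with a noise level $h$ and operators $L_0,\dots,L_n,L_*$ given by
\[
\begin{array}{llll}
\text{deterministic:}&h=0,&L_j=G_j(\partial_{j+1}-\partial_j),&L_*=0;\\[2pt]
\text{intrinsic:}&h=1/N,&L_jf=NG_j\,\big(f(\cdot+h\zeta_j)-f\big),&L_*=0;\\[2pt]
\text{additive:}&h=\sigma^2,&L_j=G_j(\partial_{j+1}-\partial_j),&L_*=\frac h2\chi^2\sum_i\partial_i^2 .
\end{array}
\]
In the original time, $v_j=u_j/\mean u_j$ and $v_*=1$. In the time $s$ of~\eqref{eq:norm}, $v_0,\dots,v_n$ are the normalized rates and $v_*=1/m$. For intrinsic noise $v_*$ is irrelevant, and we set it to one. With either clock, all the $v_j$ have average one, and $R_P$ is the long-run average of $v_n\E G_n(X)$. We define $w_j=v_j-1$, and $z_j$ by~\eqref{eq:filter}, for all $j\in I$.

Let $P_{s,t}f(x):=\E[f(X(t))\mid X(s)=x]$, so that $\partial_sP_{s,t}=-L(s)P_{s,t}$. A superscript $0$ marks objects of the deterministic model. For $\eps\in(0,1]$, let $\cV_\eps$ be the set of piecewise continuous $v:\R\to[0,n+1]^I$ such that
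\[
\int_t^{t+4}v_j\ge\eps\qquad\text{for all }t\text{ and }j=0,\dots,n .
\]
We first work in $\cV_\eps$, and later remove this restriction. The positive constants $c,C$ may change from line to line. They depend only on $n$, the kinetics, $\mean u$ and $\chi$, and also on $r$ and $\eps$ in statements that involve these parameters.

For a function $f$ on $Q$, let
\[
|f|_r:=\max_{|\alpha|=r}\sup|\partial^\alpha f|,\qquad\|f\|_r:=|f|_1+\dots+|f|_r,\qquad\|f\|_0:=0 .
\]
Thus $|f|_0$ is the sup norm, whereas $\|f\|_r$ ignores constants. On $Q_N$ we use the same notation with $\partial_i$ replaced by $\nabla_if(x):=N(f(x+hb_i)-f(x))$, and with the supremum of $|\nabla^\alpha f(x)|$ taken over those $x$ for which $x+h\alpha\in Q$. Restriction from $Q$ to $Q_N$ does not increase these seminorms.

\subsection{Decay of Derivatives}

The first result shows that, up to terms of lower order, the derivatives of order $r$ evolve by a Markov generator with killing.

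\begin{lemma}\label{lem:leib}
(a) For $r\ge0$ and $j\in I$ we have $|L_jf|_r\le C\|f\|_{r+2}$. For $f\in C^{r+2}(Q)$ we also have $|(L_j-L_j^0)f|_r\le Ch\|f\|_{r+2}$, where the seminorm on the right is taken on $Q$.

(b) Consider intrinsic noise, and let $r\ge1$ and $j\in\{0,\dots,n\}$. Put $\psi(x,\beta):=\nabla^\beta f(x)$ if $|\beta|=r$, and $\psi(x,\beta):=0$ otherwise. Then for $|\alpha|=r$,
\begin{equation}\label{eq:comm}
|\nabla^\alpha L_jf(x)-\cA_j\psi(x,\alpha)|\le C\|f\|_{r-1},
\end{equation}
where, with $p:=\alpha_j$, $q:=\alpha_{j+1}$ and $\alpha_0=\alpha_{n+1}:=0$,
\begin{align*}
\cA_j\psi(x,\alpha):={}&NG_j(x+qhb_{j+1})\,[\psi(x+h\zeta_j,\alpha)-\psi(x,\alpha)]\\
&+p\,\nabla_jG_j(x+qhb_{j+1})\,[\psi(x,\alpha+\zeta_j)-\psi(x,\alpha)]\\
&-q\,\nabla_{j+1}G_j(x+(q-1)hb_{j+1})\,[\psi(x+h\zeta_j,\alpha-\zeta_j)-\psi(x,\alpha)] .
\end{align*}
The coefficients of the three brackets are nonnegative, and vanish whenever the bracket involves a point outside $Q_N$. The same holds in the deterministic model, with $h=0$, with derivatives in place of differences, and with the first line replaced by $L_j^0\psi(\cdot,\alpha)(x)$.
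\end{lemma}

\begin{proof}
For the deterministic and additive models everything follows from the product rule. On the lattice, write $L_jf=G_jH$ with $H:=N(f(\cdot+h\zeta_j)-f)$, extending $f$ arbitrarily outside $Q_N$. The discrete product rule gives
\begin{equation}\label{eq:prod}
\nabla^\alpha(G_jH)(x)=\sum_{k=0}^p\sum_{l=0}^q\binom pk\binom ql\,\nabla_j^k\nabla_{j+1}^lG_j\big(x+(q-l)hb_{j+1}\big)\;\nabla^{\alpha-kb_j-lb_{j+1}}H(x+khb_j).
\end{equation}
A term involves values of $f$ outside $Q_N$ only if $k=0$ and $x_j=0$, or if $l=0$ and $x_{j+1}+qh=1$. In both cases its coefficient vanishes by (A1). With $\nabla_0=\nabla_{n+1}:=0$, we have the two identities
\[
H(y+hb_j)=\nabla_{j+1}f(y)-\nabla_jf(y),\qquad H(y)=\nabla_{j+1}f(y)-\nabla_jf(y+h\zeta_j).
\]
By the first one, the $(k,l)$ term in~\eqref{eq:prod} is bounded by $C|f|_{r+1-k-l}$. This gives the first bound in (a), and shows that the terms with $k+l\ge2$ are bounded by $C\|f\|_{r-1}$. The $(0,0)$ term is the first line of $\cA_j\psi$. The two identities turn the $(1,0)$ and $(0,1)$ terms into the second and third lines, respectively. The signs follow from (A2).

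For the second bound in (a), subtract a constant from $f$ and extend it to $\R^n$ with $C^{r+2}$ norm at most $C\|f\|_{r+2}$. Then $(L_j-L_j^0)f$ is the restriction to $Q_N$ of
\[
hG_j(x)\int_0^1(1-\tau)\big((\partial_{j+1}-\partial_j)^2f\big)(x+\tau h\zeta_j)\diff\tau .\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:decay}
For every $r\ge1$ and $\eps\in(0,1]$ there exists $h_0>0$ such that in all three models, for $h\le h_0$, $v\in\cV_\eps$ and $s\le t$,
\[
\|P_{s,t}f\|_r\le Ce^{-c(t-s)}\|f\|_r .
\]
\end{proposition}

\begin{proof}
\emph{Step 1.} We claim that there is a compact set in $(0,1)^n$, independent of $v$ and $s$, that contains from time $s+4n$ onwards every deterministic solution started in $Q$ at time $s$. Suppose that $x_{i-1}\ge c_{i-1}>0$ after time $s+4(i-1)$, as is true for $i=1$. By (A1) and (A2), we then have $G_{i-1}(x)\ge c-Cx_i$ and $G_i(x)\le Cx_i$. Hence $\dot x_i\ge cv_{i-1}-Cx_i$, so $x_i\ge c\eps e^{-4C}=:c_i$ after time $s+4i$. The same argument for $1-x_n,\dots,1-x_1$ proves the claim.

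\emph{Step 2.} In the deterministic and intrinsic models, let $S_{s,t}$ be the propagator of $\cA(t):=\sum_{j=0}^nv_j(t)\cA_j$, acting on functions of the pairs $(x,\alpha)$ with $|\alpha|=r$ and $x+h\alpha\in Q$. By Lemma~\ref{lem:leib} it belongs to a Markov process with killing, so its operator norm for the sup norm is $\sup S_{s,t}1\le1$.

For $h=0$, the component $x$ follows the deterministic flow, and $\alpha$ counts $r$ independent markers on the sites. A marker at site $i$ steps to the right at rate $v_i\partial_iG_i(x)$, and to the left at rate $-v_{i-1}\partial_iG_{i-1}(x)$. The process is killed when a marker leaves $\{1,\dots,n\}$. These rates are bounded. After time $s+4n$, by Step 1 and (A2), the rate of a step to the right has integral at least $c$ over every interval of length $4$. Hence there is a constant $\delta>0$ such that, with probability at least $\delta$, a given marker stays put until time $s+4n$ and then makes exactly one step, to the right, in each successive interval of length $4$ until it leaves. Thus $S^0_{s,t}1\le1-\delta$ for $t=s+8n$.

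For this $t$ and $\tau\in[s,t]$, the function $\psi_\tau:=S^0_{\tau,t}1$ is obtained by solving a linear ODE along the flow. Its first two derivatives in $x$ are therefore bounded by $C$. The formula for $\cA_j$ gives $|(\cA(\tau)-\cA^0(\tau))\psi_\tau|\le Ch$ on the lattice. Hence, for small $h$,
\[
S_{s,t}1=\psi_s+\int_s^tS_{s,\tau}(\cA(\tau)-\cA^0(\tau))\psi_\tau\diff\tau\le1-\delta/2 .
\]
Iterating yields $S_{s,t}1\le Ce^{-c(t-s)}$ for all $s\le t$.

\emph{Step 3.} Let $f_s:=P_{s,t}f$. Apply $\nabla^\alpha$ (or $\partial^\alpha$) to $-\partial_sf_s=L(s)f_s$. By~\eqref{eq:comm}, Step 2 and variation of constants,
\[
|f_s|_r\le Ce^{-c(t-s)}|f|_r+C\int_s^te^{-c(\tau-s)}\|f_\tau\|_{r-1}\diff\tau .
\]
Induction on $r$ proves the result for the deterministic and intrinsic models.

\emph{Step 4.} For additive noise, extend the coefficients smoothly to $\R^n$ with compact support, and let $\Phi_{s,t}$ be the stochastic flow. Its derivatives in $x$ solve the differentiated equations and have finite moments of all orders~\cite{kunita}. For fixed $t_1$ and $k\geq 2$, the Burkholder--Davis--Gundy and Gronwall inequalities give
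\[
\E|\partial^\alpha\Phi_{s,t}(x)-\partial^\alpha\Phi^0_{s,t}(x)|^k\le C(t_1,k)\sigma^k,\qquad|\alpha|\le r,\quad t-s\le t_1,\quad\sigma\le1,
\]
uniformly in $x$ and $v$. The deterministic case, applied to the coordinate functions, gives $|\partial^\alpha\Phi^0_{s,t}|\le Ce^{-c(t-s)}$ on $Q$ for $1\le|\alpha|\le r$. By the chain rule, $\partial^\alpha P_{s,t}f$ is the expectation of a finite sum of terms. Each term is a derivative of $f$ of order between $1$ and $r$, times a product of between $1$ and $r$ derivatives of $\Phi_{s,t}$. Choosing first $t_1$ large and then $\sigma$ small, we obtain $\|P_{s,s+t_1}f\|_r\le\frac12\|f\|_r$, and $\|P_{s,t}f\|_r\le C\|f\|_r$ for $t-s\le t_1$. Iterating completes the proof.
\end{proof}

The oscillation of a function is at most $n|f|_1$, and the interval $[\min P_{s,t}f,\max P_{s,t}f]$ shrinks as $s$ decreases. Proposition~\ref{prop:decay} therefore shows that $P_{s,t}f$ converges uniformly and exponentially fast to a constant $\mu_t(f)$ as $s\to-\infty$. This defines probability measures $\mu_t$ that attract every solution, satisfy $\frac{\diff}{\diff t}\mu_t(f)=\mu_t(L(t)f)$, and are periodic if $v$ is. In that case $R_P=\mean{v_n\mu_t(G_n)}$. For $v\equiv1$ we denote the propagator over a time $\tau$ by $P_\tau$, the generator by $L:=\sum_{j\in I}L_j$, and the stationary law by $\pi$. In particular, $\pi^0$ is the point mass at $e$.

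\subsection{Reciprocity and a Formula for the Gain}

From here on, $h$ is small enough for Proposition~\ref{prop:decay} to hold for all $r\le11$. Define
\[
V:=\int_0^\infty(P_\tau G_n-R_C)\diff\tau,\qquad g_j:=L_jV+\delta_{jn}G_n\quad(j\in I).
\]
Then $V$ solves the Poisson equation $LV=R_C-G_n$, that is,
\begin{equation}\label{eq:poisson}
\sum_{j\in I}g_j\equiv R_C .
\end{equation}
One may interpret $g_j(x)$ as the effect on total future production of a brief increase in $v_j$, made when the state is $x$. Let
\[
M_{jk}:=\pi(L_kg_j),\qquad\Omega:=M-M^T .
\]
The entry $\Omega_{jk}$ measures how the effect of two brief consecutive increases, in $v_j$ and in $v_k$, depends on their order. The next result shows that for intrinsic noise the order does not matter on average, although the operators of adjacent transitions do not commute.

\begin{proposition}\label{prop:recip}
In the deterministic and intrinsic models, $\Omega=0$. For additive noise,
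\begin{equation}\label{eq:omega}
\Omega_{01}=-\pi(L_*L_0V-L_0L_*V).
\end{equation}
\end{proposition}

\begin{proof}
By stationarity, $\sum_kM_{jk}=\pi(Lg_j)=0$. By~\eqref{eq:poisson}, $\sum_jM_{jk}=\pi(L_kR_C)=0$. Hence every row of $\Omega$ sums to zero.

Let $0\le j\le k-2$ and $k\le n$. By (A1), the operators $L_j$ and $L_k$ involve disjoint sets of variables, so they commute. Also, $L_jG_n=0$. Thus $L_kg_j=L_jg_k$, and $\Omega_{jk}=0$.

Row $0$ now gives $\Omega_{01}=-\Omega_{0*}$, which is~\eqref{eq:omega}. If $L_*=0$ then $\Omega_{j*}=0$ for all $j$. In this case $\Omega_{01}=0$, and row $j$ gives $\Omega_{j,j+1}=\Omega_{j-1,j}$ for $1\le j<n$. Hence $\Omega=0$.
\end{proof}

The following identity is exact. It does not require the modulation to be small.

\begin{proposition}\label{prop:formula}
Let $v\in\cV_\eps$ be periodic, with $\mean v_j=1$ for all $j\in I$. Then
\begin{equation}\label{eq:formula}
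\Gamma=-\tfrac12\,\mean{z^T\Omega\dot z}+\mean{z^TAz}+\mean{\int_{-\infty}^tz(t)^TK(t,s)z(s)\diff s}\,,
\end{equation}
where the averages are over $t$, and
\[
A_{jk}(t):=-\pi\big(L_kL(t)g_j\big),\qquad K_{jk}(t,s):=\pi\big(L_k(1+L(s))P_{s,t}(1-L(t))g_j\big).
\]
\end{proposition}

\begin{proof}
The derivative of $\mu_t(V)$ has average zero, so $R_P=\sum_j\mean{v_j\mu_t(g_j)}$. By~\eqref{eq:poisson}, $\Gamma=\sum_j\mean{w_j\mu_t(g_j)}$. Substituting $w=\dot z+z$ and integrating by parts gives
\begin{equation}\label{eq:f1}
\Gamma=\sum_j\mean{z_j\,\mu_t(f_{j,t})},\qquad f_{j,t}:=(1-L(t))g_j .
\end{equation}
Since $\pi(Lf)=0$, we have $\pi(L(t)f)=\sum_kw_k(t)\pi(L_kf)$ for every $f$. Together with $\mean z=0$, this yields
\begin{equation}\label{eq:f2}
\sum_j\mean{z_j\,\pi(f_{j,t})}=-\mean{z^TM(\dot z+z)}=-\tfrac12\,\mean{z^T\Omega\dot z}-\mean{z^TMz},
\end{equation}
because $z^T(M+M^T)\dot z$ is a derivative.

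Next, integrate $\partial_s\pi(P_{s,t}f)$ over $s\le t$, and then integrate by parts once more:
\begin{align*}
\mu_t(f)-\pi(f)&=\sum_k\int_{-\infty}^t(\dot z_k(s)+z_k(s))\,\pi(L_kP_{s,t}f)\diff s\\
&=\sum_kz_k(t)\,\pi(L_kf)+\sum_k\int_{-\infty}^tz_k(s)\,\pi\big(L_k(1+L(s))P_{s,t}f\big)\diff s .
\end{align*}
By Proposition~\ref{prop:decay}, the integrals converge and there is no boundary term at $-\infty$. Take $f=f_{j,t}$, note that $\pi(L_kf_{j,t})=M_{jk}+A_{jk}(t)$, and combine this with \eqref{eq:f1} and \eqref{eq:f2}.
\end{proof}

We can now compare the noisy and the deterministic gain term by term.

\begin{proposition}\label{prop:compare}
Let $v$ be as in Proposition~\ref{prop:formula}, and put $D:=\sum_{j=0}^n\mean{z_j^2}$ and $D_*:=\mean{z_*^2}$. Then $|\Omega|\le Ch$, $|\Gamma^0|\le CD$, and
\begin{equation}\label{eq:compare}
\Big|\Gamma-\Gamma^0+\tfrac12\,\mean{z^T\Omega\dot z}\Big|\le C\big(hD+h\sqrt{DD_*}+h^2D_*\big).
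\end{equation}
In particular, for intrinsic noise $|\Gamma_N-\Gamma^0|\le CD/N$.
\end{proposition}

\begin{proof}
Let $f$ be a function on the state space of the noisy model, and $f^0$ a function on $Q$. We say that $(f,f^0)$ has \emph{size $B$ at order $r$} if $\|f^0\|_{r+2}\le B$ and $\|f-f^0\|_r\le Bh$. For $3\le r\le9$, such a pair has the following three properties.

(i) The pair $(L_jf,L_j^0f^0)$ has size $CB$ at order $r-2$, and $|L_jf-L_j^0f^0|_0\le CBh$. This follows from Lemma~\ref{lem:leib}(a), since $L_jf-L_j^0f^0=L_j(f-f^0)+(L_j-L^0_j)f^0$.

(ii) The pair $(P_{s,t}f,P^0_{s,t}f^0)$ has size $CBe^{-c(t-s)}$ at order $r$. This follows from Lemma~\ref{lem:leib}(a), Proposition~\ref{prop:decay} and
\begin{equation}\label{eq:duhamel}
P_{s,t}f-P^0_{s,t}f^0=P_{s,t}(f-f^0)+\int_s^tP_{s,\tau}\big(L(\tau)-L^0(\tau)\big)P^0_{\tau,t}f^0\diff\tau .
\end{equation}

(iii) We have $|\pi^0(L_k^0f^0)|\le CB$ and $|\pi(L_kf)-\pi^0(L^0_kf^0)|\le CBh$. Indeed, estimating~\eqref{eq:duhamel} in the sup norm, with $v\equiv1$ and $s\to-\infty$, gives
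\begin{equation}\label{eq:pi}
|\pi(\varphi)-\varphi(e)|\le Ch\|\varphi\|_2\qquad\text{for }\varphi\in C^2(Q).
\end{equation}
Apply this to $\varphi=L^0_kf^0$ and use (i).

Integrating (ii) for the pair $(G_n,G_n)$ shows that $(V,V^0)$ has size $C$ at order $9$. By (i) and (ii), $g_j$ and its deterministic counterpart have size $C$ at order $7$. Likewise, $(1-L(t))g_j$ gives size $C$ at order $5$, and $(1+L(s))P_{s,t}(1-L(t))g_j$ gives size $Ce^{-c(t-s)}$ at order $3$. Now (iii) yields
\[
|A^0|+e^{c(t-s)}|K^0|\le C,\qquad|M-M^0|+|A-A^0|+e^{c(t-s)}|K-K^0|\le Ch .
\]
Since $\Omega^0=0$, this gives $|\Omega|\le Ch$.

The entries of $A^0$ and $K^0$ that have an index $*$ are zero. The entries $A_{**}$ and $K_{**}$ contain $L_*$ twice, and $|L_*f|_r\le Ch\|f\|_{r+2}$, so $|A_{**}|+e^{c(t-s)}|K_{**}|\le Ch^2$. Finally, by the Cauchy--Schwarz inequality,
\[
\mean{\int_{-\infty}^te^{-c(t-s)}|z_j(t)z_k(s)|\diff s}\le c^{-1}\Big(\mean{z_j^2}\;\mean{z_k^2}\Big)^{1/2}.
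\]
Inserting these bounds in~\eqref{eq:formula} proves $|\Gamma^0|\le CD$ and~\eqref{eq:compare}. For intrinsic noise, $\Omega=0$ and $D_*=0$.
\end{proof}

\subsection{The Deterministic Loss}

To absorb the error in~\eqref{eq:compare}, the sign of $\Gamma^0$ is not enough. We need a loss proportional to $D$.

\begin{proposition}\label{prop:loss}
If (A3) holds then $\Gamma^0(u)\le-cD(u)$ for all admissible $u$.
\end{proposition}

\begin{proof}
We work in the deterministic model, with the normalized rates. Let $\gamma$ be the periodic solution, and put $\xi:=\gamma-e$, $\xi_0=\xi_{n+1}:=0$, and $d_j:=(\xi_j^2+\xi_{j+1}^2)^{1/2}$. Note that $G_j(e)=R_C$ and $\mean{v_jG_j(\gamma)}=R_P$ for all $j$.

\emph{Step 1.} We begin with the dissipation identity of~\cite{massas,zhou}, written for general kinetics. By (A2) there are unique numbers $\lambda_0,\dots,\lambda_n$ such that
\begin{equation}\label{eq:lambda}
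\sum_{j=0}^n\lambda_j=1,\qquad\lambda_{i-1}\partial_iG_{i-1}(e)+\lambda_i\partial_iG_i(e)=0\quad(i=1,\dots,n),
\end{equation}
and they are positive. Let $\ell_j(x):=R_C^{-1}-R_C^{-2}\sum_i\partial_iG_j(e)(x_i-e_i)$ be the tangent to $1/G_j$ at $e$. Then \eqref{eq:det} and \eqref{eq:lambda} give
\[
\sum_j\lambda_jv_j(G_j\ell_j)(\gamma)=R_C^{-1}\sum_j\lambda_jv_jG_j(\gamma)+R_C^{-2}\sum_i\lambda_i\partial_iG_i(e)\,\xi_i\dot\xi_i .
\]
Averaging yields
\[
-\Gamma^0=R_C\sum_j\lambda_j\,\mean{v_j\,(1-G_j\ell_j)(\gamma)} .
\]
Now $1-G_j\ell_j=G_j(1/G_j-\ell_j)$. By (A3), $1/G_j-\ell_j\ge cd_j^2$ when $d_j$ is small. This function is convex, so it increases along rays from $e$, and the bound extends to all of $(0,1)^n$ with a smaller $c$. Where $G_j\le1/(2\max_Q|\ell_j|)$, we have $1-G_j\ell_j\ge1/2$. Hence $1-G_j\ell_j\ge cd_j^2$ everywhere, and
\[
-\Gamma^0\ge c\,\cE,\qquad\cE:=\sum_{j=0}^n\mean{v_jd_j^2}.
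\]

\emph{Step 2.} The quantity $\cE$ controls $\xi_i$ only while a rate adjacent to site $i$ is not small. We use third-order moments to show that nevertheless $Z:=\mean{|\xi|^2}\le C\cE$. Write
\begin{equation}\label{eq:xi}
\dot\xi_k=R_C(v_{k-1}-v_k)+y_k,\qquad|y_k|\le C(v_{k-1}d_{k-1}+v_kd_k).
\end{equation}
We also have $|\xi_i\dot\xi_i|\le C(v_{i-1}+v_i)|\xi_i|$. Since $v_j\le n+1$, both $y_k$ and $\xi_i\dot\xi_i$ have mean square at most $C\cE$. Averaging $\frac{\diff}{\diff t}(\xi_k\xi_i^2)$ and using $|\xi_i|\le1$ gives
\[
R_C\,\Big|\mean{(v_{k-1}-v_k)\xi_i^2}\Big|=\Big|\mean{y_k\xi_i^2}+2\,\mean{\xi_k\xi_i\dot\xi_i}\Big|\le C\sqrt{\cE Z},\qquad1\le i,k\le n .
\]
As $\mean{v_i\xi_i^2}\le\cE$, telescoping yields $\mean{v_j\xi_i^2}\le\cE+C\sqrt{\cE Z}$ for all $i$ and $j$. Summing and using~\eqref{eq:simplex}, we obtain $Z\le C\cE+C\sqrt{\cE Z}$. Thus $Z\le C\cE$.

\emph{Step 3.} Apply $(1+\frac{\diff}{\diff t})^{-1}$ to~\eqref{eq:xi}. The Fourier multipliers $\mathrm i\omega/(1+\mathrm i\omega)$ and $1/(1+\mathrm i\omega)$ have modulus at most one, so
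\[
R_C^2\,\mean{(z_{k-1}-z_k)^2}\le2Z+2\,\mean{y_k^2}\le C\cE .
\]
By~\eqref{eq:simplex}, $z_0+\dots+z_n\equiv0$. Hence $D\le C\cE\le-C\Gamma^0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:int}}

An admissible rate may be almost zero for arbitrarily long times, so no single $\cV_\eps$ contains all the normalized rates. The next result allows us to modify the rates during such times.

\begin{lemma}\label{lem:lip}
Consider the deterministic model, or the intrinsic model with any $N$. Let $v,v'$ be nonnegative and piecewise continuous on $[0,t]$. Let $Y:=\int_0^tv_n\E G_n(X)$ and $Y':=\int_0^tv'_n\E G_n(X')$ be the corresponding expected outputs, for arbitrary initial laws. Then
\[
|Y-Y'|\le n+C\int_0^t|v-v'| .
\]
\end{lemma}

\begin{proof}
The function $W_s:=\int_s^tv_n(\tau)P_{s,\tau}G_n\diff\tau$ solves $-\partial_sW_s=L(s)W_s+v_n(s)G_n$, with $W_t=0$. For $r=1$ there is no remainder in~\eqref{eq:comm}, so
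\[
\nabla_iW_s(x)=\int_s^t(S_{s,\tau}\kappa_\tau)(x,b_i)\diff\tau,\qquad\kappa_\tau(x,b_i):=v_n(\tau)\nabla_iG_n(x),
\]
with derivatives in place of differences if $h=0$. Here $\kappa_\tau$ is the killing rate at the right end of the chain, so $0\le\kappa_\tau\le-\cA(\tau)1$. Hence $0\le\nabla_iW_s\le1-S_{s,t}1\le1$. It follows that $|L_jW_s|\le G_j$, and that the oscillation of $W_0$ is at most $n$. Now $Y=\E W_0(X(0))$, and integrating the derivative of $\E W_s(X'(s))$ gives
\[
Y'=\E W_0(X'(0))+\sum_{j=0}^n\int_0^t(v'_j-v_j)\,\E\big[(L_jW_s+\delta_{jn}G_n)(X'(s))\big]\diff s .\qedhere
\]
\end{proof}

We can now prove Theorem~\ref{thm:int}. In this proof, constants that depend on $\eps$ are denoted by $C_\eps$. Let $u$ be admissible, with normalized rates $v=(v_0,\dots,v_n)$, and let $D:=D(u)$. Replacing $T$ by a multiple, we may assume that $T\ge1$. Divide each period into $\lfloor T\rfloor$ equal windows, so that their length lies in $[1,2]$. Call a window \emph{bad} if the integral of some $v_j$ over it is less than $1/2$. Let $\theta(t)$ be the indicator function of the union of the bad windows.

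On a bad window, $|\int(\dot z_j+z_j)|=|\int w_j|\ge1/2$ for some $j$, so $|z_j|\ge1/8$ at some point of the window. Since $|w_j|\le n$, we have $|\dot z_j|\le2n$. Therefore $\int z_j^2\ge c$ over the window, and
\begin{equation}\label{eq:bad}
\mean\theta\le CD .
\end{equation}

Fix $\eps\in(0,1/4]$, and define
\[
\tilde w:=(1-\eps\theta-\eps\mean\theta)\,w+\eps\,\mean{\theta w},\qquad\tilde v_j:=1+\tilde w_j .
\]
Then $\tilde v$ satisfies~\eqref{eq:simplex}. Since $\mean{\theta w_j}\ge-\mean\theta$, we have $\tilde v_j\ge v_j/2+\eps\theta$. So the integral of $\tilde v_j$ over every window is at least $\eps$. Every interval of length $4$ contains a window, and hence $\tilde v\in\cV_\eps$. Furthermore, $|\tilde v-v|\le C\eps(\theta+\mean\theta)$. The filter~\eqref{eq:filter} does not increase mean squares, so~\eqref{eq:bad} gives
\[
\mean{|\tilde v-v|}\le C\eps D,\qquad D(\tilde v)\le2D+2\,\mean{|\tilde v-v|^2}\le CD .
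\]
By Lemma~\ref{lem:lip}, replacing $v$ by $\tilde v$ changes each of $\Gamma_N$ and $\Gamma^0$ by at most $C\eps D$. Applying Proposition~\ref{prop:compare} to $\tilde v$, we find that for all $N$ above a threshold that depends on $\eps$ but not on $u$,
\[
|\Gamma_N(u)-\Gamma^0(u)|\le(C\eps+C_\eps/N)\,D .
\]
Choosing first $\eps$ small and then $N$ large proves assertion (I).

The same argument with $\eps=1/4$ gives $|\Gamma^0(u)|\le CD$. If (A3) holds then Proposition~\ref{prop:loss} yields $-CD\le\Gamma^0(u)\le-cD$. Assertion (I) with $\eta=c/2$ now gives the bounds in (II). For $D>0$ and $N\ge N_\eta$, it also gives $|\Gamma_N/\Gamma^0-1|\le\eta/c$. This completes the proof of Theorem~\ref{thm:int}.\qed

Since $N_0$ does not depend on the period, periodicity can be dropped altogether.

\begin{corollary}\label{cor:aper}
Assume (A1)--(A3), and let $N\ge N_0$. Let $u$ be nonnegative and piecewise continuous on $[0,\infty)$, with $\frac1t\int_0^tu\to\mean u$. Then the chain~\eqref{eq:int} satisfies
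\[
\limsup_{t\to\infty}\frac1t\,\E\int_0^tu_nF_n(X)\le R_C .
\]
The same holds for a random $u$, provided that the averages converge in $L^1$ and that, conditionally on the whole path of $u$, the process $X$ is the chain~\eqref{eq:int}.
\end{corollary}

\begin{proof}
Condition on $u$ and fix $t$. Let $a_j:=(t\mean u_j)^{-1}\int_0^tu_j$ and $a:=\max_ja_j+1/t$. Extend the rates $u_j+(a-a_j)\mean u_j$ periodically from $[0,t)$. They have averages $a\mean u_j$, and become admissible when time is rescaled by the factor $a$. By Theorem~\ref{thm:int}, their expected output per period in the entrained state is at most $atR_C$. By Lemma~\ref{lem:lip}, the expected output of $u$ on $[0,t]$ is at most $atR_C+n+Ct\sum_j(a-a_j)$. Divide by $t$, take the expectation over $u$, and let $t\to\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:add}}

Here $h=\sigma^2$. To prove the upper bound, let $u\in U_\rho$ and use the time~\eqref{eq:norm}. Then $v_j\in[1/3,3]$ and $|w_j|\le4\rho$ for all $j\in I$. Thus $v\in\cV_1$, $D_*\le16\rho^2$, and $|\dot z_j|\le8\rho$. Since $|\Omega|\le Ch$, $\Omega_{**}=0$ and $\mean{z_*\dot z_k}=-\mean{z_k\dot z_*}$, we have $|\mean{z^T\Omega\dot z}|\le Ch\rho\sqrt D$. Propositions~\ref{prop:compare} and~\ref{prop:loss} give
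\[
\Gamma_\sigma\le-(c-Ch)D+Ch\rho\sqrt D+Ch^2\rho^2 .
\]
For small $h$, the maximum of the right-hand side over $D\ge0$ is at most $Ch^2\rho^2$.

To prove the lower bound, we compute $\Omega_{01}$. The commutator of $\frac12\chi^2\sum_i\partial_i^2$ with $L_0=\mean u_0(1-x_1)\partial_1$ is a second-order operator with smooth coefficients. It annihilates constants, and near $e$ it equals $-\mean u_0\partial_1^2$. Using \eqref{eq:omega}, \eqref{eq:pi} and the bound $\|V-V^0\|_9\le Ch$ from the proof of Proposition~\ref{prop:compare}, we obtain
\begin{equation}\label{eq:om01}
\Omega_{01}=h\,\mean u_0\,\partial_1^2V^0(e)+O(h^2).
\end{equation}

We claim that $\partial_1^2V^0(e)<0$. The deterministic Poisson equation reads
\[
\sum_{j=0}^nG_j\Lambda_j\equiv R_C^0,\qquad\Lambda_j:=(\partial_{j+1}-\partial_j)V^0+\delta_{jn},
\]
where $\sum_j\Lambda_j\equiv1$ and $G_j(e)=R^0_C$ for all $j$. Differentiating once at $e$ shows that the numbers $\Lambda_j(e)$ solve~\eqref{eq:lambda}, so $\Lambda_j(e)=\lambda_j>0$. Differentiating twice gives
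\[
J^TH+HJ+B=0,\qquad B:=\sum_j\lambda_j\operatorname{Hess}G_j(e),
\]
where $H$ is the Hessian of $V^0$ at $e$, and $J$ is the Jacobian of the RFM at $e$. The matrix $J$ is Hurwitz by Proposition~\ref{prop:decay}, so
\[
H=\int_0^\infty\exp(J^Tt)\,B\exp(Jt)\diff t .
\]
Since $J$ is tridiagonal with positive entries next to the diagonal, all the entries of $\exp(Jt)$ are positive for $t>0$. For the RFM, the only nonzero entries of $B$ are $B_{j,j+1}=B_{j+1,j}=-\lambda_j\mean u_j$, $1\le j\le n-1$. As $n\ge2$, all the entries of $H$ are negative. This proves the claim, so $\Omega_{01}\le-ch$ for small $h$.

Now take the rates~\eqref{eq:wave}, in the original time. Then $v\in\cV_1$, $z_0+\mathrm iz_1=\rho\exp(\mathrm i\omega t)/(1+\mathrm i\omega)$, and all the other $z_j$ vanish. In Proposition~\ref{prop:compare} we thus have $D=\rho^2/(1+\omega^2)$, $D_*=0$ and $z^T\Omega\dot z=\Omega_{01}\omega D$. Therefore
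\begin{equation}\label{eq:final}
\Big|\Gamma_\sigma+\frac{\Omega_{01}\,\omega\rho^2}{2(1+\omega^2)}\Big|\le\frac{C_1\rho^2}{1+\omega^2},\qquad\text{so}\qquad\Gamma_\sigma\ge\frac{(c_1h\omega-C_1)\rho^2}{1+\omega^2},
\end{equation}
with constants $c_1,C_1>0$. The last expression is positive for all $\omega\ge\omega_1:=2C_1/(c_1h)$, and at $\omega=\omega_1$ it is at least $c\rho^2h^2$. This completes the proof of Theorem~\ref{thm:add}.\qed

\begin{example}
Consider the RFM with $n=2$ and $\mean u=(1/2,1,1/2)$. Then $e=(1/2,1/2)$, $\lambda_j=1/3$ for all $j$, and
\[
J=\begin{bmatrix}-1&1/2\\1/2&-1\end{bmatrix},\qquad B=-\frac13\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad H=-\frac19\begin{bmatrix}1&2\\2&1\end{bmatrix}.
\]
For the rates~\eqref{eq:wave}, Eqs.~\eqref{eq:om01} and~\eqref{eq:final} give
\[
\lim_{\omega\to\infty}\omega\,\Gamma_\sigma=\rho^2\Big(\frac{\sigma^2}{36}+O(\sigma^4)\Big).
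\]
With intrinsic noise and $N\ge N_0$, the same rates reduce production at every frequency $\omega>0$.
\end{example}

\section{Discussion}\label{sec:disc}

Two noisy models with the same deterministic limit can give opposite answers to the GOE problem, however weak the noise is. The reason is visible in Proposition~\ref{prop:recip}. The matrix $\Omega$ is antisymmetric with zero row sums, so it is a circulation on the graph that joins two mechanisms when they involve a common site. Intrinsic noise is part of the transitions themselves. The graph is then a path, which carries no circulation. Additive noise is a separate mechanism that acts on all the sites, and it closes cycles in this graph. When the RFM is used to assess periodic regulation, the way that noise is introduced can therefore determine the sign of the conclusion.

Both theorems concern weak noise. The thresholds $N_0$ and $\sigma_0$ depend on $n$ and on the average rates, and we have not estimated them. In particular, Theorem~\ref{thm:int} makes no assertion about TASEP itself ($N=1$), or about the limit $n\to\infty$ with $N$ fixed. The upper bound in Theorem~\ref{thm:add} is proved only for relative amplitudes up to $1/2$.

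Two questions seem natural for further research. The first is how the smallest possible $N_0$ depends on the length of the chain. The second is to find the limit of $\sigma^{-4}\sup_{U_\rho}\Gamma_\sigma$ as $\sigma\to0$, if it exists, and the waveforms that approach it.

\end{document}
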